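# Testing fermionic Gaussianity takes quadratically many copies when the encoding is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a known fermion-to-qubit encoding, Bell sampling decides whether a pure $n$-qubit state is fermionic Gaussian, or $\varepsilon$-far from Gaussian in trace distance, using $\Theta(\varepsilon^{-2})$ copies. The measurement itself is the same for every encoding by Pauli strings, so one may hope to dispense with knowing the encoding. We show that mode-independence cannot survive this extension. For large $n$, $\varepsilon\le 1/100$ and error probability $1/3$, deciding whether a pure state is Gaussian in some Pauli encoding, or $\varepsilon$-far from Gaussian in all of them, takes $\Theta(n^2/\varepsilon^2)$ copies. This is the order needed for full tomography of a Gaussian state. The lower bound allows arbitrary collective measurements, and Bell sampling attains it. In the same parameter range, if only the order of the Jordan–Wigner string is unknown, the cost lies between $\Omega(n/(\varepsilon^2\log n))$ and $O(n\log n/\varepsilon^2)$.

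## 1. Introduction

Some families of quantum states can be recognised from a number of copies that does not grow with the system size [1]. Product states [2] and stabiliser states [3] are the classic examples. Pure fermionic Gaussian states were added to the list by West and Larocca [4], and concurrently in Refs. [5–7]. West and Larocca prove that the Bell sampling test of Refs. [8, 9] needs only $O(\varepsilon^{-2})$ copies, and they ask how much more broadly their method applies.

For qubits, however, Gaussianity is defined relative to an encoding of the fermionic modes. Even relabelling the qubits changes which states are Gaussian. Someone who wants to know whether a state admits a free-fermion description should therefore allow the encoding to vary. The resulting states are the Clifford images of Gaussian states, whose classical simulability is studied by Projansky, Necaise and Whitfield [10]. Detecting hidden Gaussian structure is also among the applications of Gaussianity testing suggested in Ref. [5].

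There are two reasons to hope that this larger family is still cheap to test. The Bell measurement does not depend on the encoding, which enters only in the classical processing. Moreover, the Clifford images of one particular Gaussian state, the vacuum, are the stabiliser states, and those are cheap to test.

In this work we show that the hope fails. For large $n$ and $\varepsilon\le1/100$, the number of copies needed for error probability $1/3$ is as follows.

| Encoding | Copies | Source |
|---|---|---|
| Known | $\Theta(1/\varepsilon^2)$ | [4–7] |
| Jordan–Wigner, unknown order | $\Omega(n/(\varepsilon^2\log n))$ and $O(n\log n/\varepsilon^2)$ | Theorem 3 |
| Unknown Pauli encoding | $\Theta(n^2/\varepsilon^2)$ | Theorem 2 |

The last entry matches the cost of learning a Gaussian state in a known encoding [11]. Thus forgetting the encoding cancels the whole saving that Refs. [4–7] achieve over tomography. We know of no earlier lower bound that grows with $n$ for either of the two new problems.

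The upper bounds are union bounds over encodings, of the order one also gets from the quantum OR lemma of Harrow, Lin and Montanaro [12]. Our contribution is the lower bounds. The closest earlier technique is that of Alrabiah, Arunachalam, Grewal and Wright [13], who show that phase states of a linear code are hard to test when the dual code corrects random errors. Our Lemma 1 is a weighted version of that principle. We apply it to cycle codes of graphs of large girth, whose tolerance of random errors is classical [14]. Spreading a small perturbation over many blocks, as in Section 4, follows lower bounds for tensor network states [15, 16]. A connection between circle graph states and free fermions appears in Ref. [17].

What remains is to realise suitable codes as changes of encoding, and to show that violating their parity checks takes a state far from Gaussian in *every* allowed encoding. We first give the general tools and then treat the two problems in turn.

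## 2. The general case

Let $c_{2j-1}=Z_1\cdots Z_{j-1}X_j$ and $c_{2j}=Z_1\cdots Z_{j-1}Y_j$ be the Jordan–Wigner Majoranas, with annihilation operators $a_j=(c_{2j-1}+ic_{2j})/2$. Let $\mathcal G$ be the set of pure Gaussian states of either parity. We write $|S\rangle$ for the basis state with ones on $S$, and $d(\psi,\phi)=\sqrt{1-|\langle\psi|\phi\rangle|^2}$ for the trace distance.

A *Pauli encoding* is a tuple $\gamma_a=Cc_aC^\dagger$, $1\le a\le 2n$, where $C$ is a Clifford unitary. Its Gaussian states form the set $\mathcal G_\gamma=C\mathcal G$. Each $\gamma_a$ is a signed Pauli string, so there are at most $2^{4n^2+2n}$ encodings.

Fix a set $\mathcal E$ of encodings. A tester for $\mathcal E$ receives copies of a pure state $\psi$ and may measure them collectively. With probability at least $1-\delta$, it must

- accept if $\psi\in\mathcal G_\gamma$ for some $\gamma\in\mathcal E$;
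- reject if $d(\psi,\mathcal G_\gamma)\ge\varepsilon$ for all $\gamma\in\mathcal E$.

Let $N(\mathcal E,\varepsilon,\delta)$ be the least number of copies for which this is possible.

The Bell test measures $\Lambda_\gamma=\sum_a\gamma_a\otimes\gamma_a$ on two copies and rejects if the result is nonzero. It never rejects a state of $\mathcal G_\gamma$. West and Larocca show [4, proof of Theorem 2] that it rejects any pure $\psi$ with probability at least $d(\psi,\mathcal G_\gamma)^2/8$. They work with $\gamma=c$, and conjugation by $C$ gives the general statement.

**Theorem 1.** *For $0<\varepsilon,\delta<1$, Bell sampling gives $N(\mathcal E,\varepsilon,\delta)\le2\lceil8\varepsilon^{-2}\ln(|\mathcal E|/\delta)\rceil$.*

*Proof.* For every Pauli string $P$, the operator $P\otimes P$ is diagonal in the qubit-by-qubit Bell basis. One Bell sample therefore gives a value of $\Lambda_\gamma$ for all $\gamma$ at once. Take $R$ samples, and accept if some $\gamma\in\mathcal E$ has $\Lambda_\gamma=0$ on all of them. A state that should be accepted always is. A state that should be rejected is accepted with probability at most $|\mathcal E|e^{-R\varepsilon^2/8}$. ∎

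For the lower bounds, let $\Gamma$ be a graph with edge set $E$, and identify subsets of $E$ with vectors in $\mathbb F_2^E$. The *cut* $\partial A$ of a vertex set $A$ consists of the edges with exactly one end in $A$.

Take a state $\sum_\omega\alpha_\omega|\omega\rangle$, and attach a set $x(\omega)\subseteq E$ to each basis vector. For $b\in\mathbb F_2^E$ put
$$|\psi_b\rangle=\sum_\omega(-1)^{b\cdot x(\omega)}\alpha_\omega|\omega\rangle,\qquad \rho_b=\mathbb E_A\,|\psi_{b+\partial A}\rangle\langle\psi_{b+\partial A}|^{\otimes k},$$
where $A$ is uniformly random. Measuring the $k$ copies gives an outcome $(\omega_1,\dots,\omega_k)$ whose law does not depend on $b$. Call an edge *marked* if it lies in some $x(\omega_t)$. Call the outcome *bad* if some cycle of $\Gamma$ has at least half of its edges marked, and *good* otherwise.

**Lemma 1.** *If a bad outcome has probability $\beta$, then $\frac12\|\rho_b-\rho_{b'}\|_1\le2\sqrt\beta$ for all $b,b'$.*

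*Proof.* Assume $\beta<1$. For two outcomes, let $y=\sum_tx(\omega_t)$ and $y'=\sum_tx(\omega'_t)$, with sums taken modulo 2. The corresponding entry of $\rho_b$ is a number independent of $b$, multiplied by
$$(-1)^{b\cdot(y+y')}\;\mathbb E_A(-1)^{\partial A\cdot(y+y')}.$$
The expectation vanishes unless $y+y'$ has even degree at every vertex. In that case, either $y=y'$ or $y+y'$ contains a cycle. Each edge of such a cycle is marked in one of the two outcomes, so one of them is bad.

Hence $\Pi\rho_b\Pi$ is independent of $b$, where $\Pi$ projects onto the good outcomes. Each $\psi_b^{\otimes k}$ has weight $1-\beta$ on $\Pi$, so it is at trace distance $\sqrt\beta$ from its normalised projection. By convexity, every $\rho_b$ is within $\sqrt\beta$ of the common state $\Pi\rho_b\Pi/(1-\beta)$. ∎

We will also use three standard facts about Gaussian states [18, 19].

**(G1)** The unitaries that preserve the real span of the $c_a$ under conjugation act transitively on $\mathcal G$. They include all Pauli strings and all $\sum_av_ac_a$ with $v$ a real unit vector.

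**(G2)** Up to a scalar, the Gaussian states that overlap the vacuum are exactly
$$\exp\Big(\sum_{i<j}z_{ij}a_i^\dagger a_j^\dagger\Big)|\varnothing\rangle=\sum_S\operatorname{Pf}(z_S)|S\rangle,$$
with $z$ antisymmetric. A unitary change of modes turns this vector into $\prod_j(1+\sigma_ja_{2j-1}^\dagger a_{2j}^\dagger)|\varnothing\rangle$, where $\sigma_j\ge0$ and $\sum_j\sigma_j^2=\sum_{i<j}|z_{ij}|^2=:p$. Its squared norm $\mathcal N$ therefore satisfies $1+p\le\mathcal N\le e^p$. If $p\le1$, its part with four or more particles has squared norm at most $e^p-1-p\le p^2$.

**(G3)** Appending empty modes preserves Gaussianity. Projecting some modes of a Gaussian state onto the vacuum leaves a multiple of a Gaussian state on the other modes, in the induced order.

## 3. Unknown Pauli encodings

Let $\mathcal E_{\rm all}$ be the set of all Pauli encodings on $n$ qubits. All implied constants below are absolute, and all $o(1)$ terms tend to zero as $n\to\infty$, uniformly in $\varepsilon$.

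**Theorem 2.** *For all sufficiently large $n$, all $0<\varepsilon\le1/100$ and all $0<\delta\le1/3$,*
$$N(\mathcal E_{\rm all},\varepsilon,\delta)=\Theta\Big(\frac{n^2+\log(1/\delta)}{\varepsilon^2}\Big).$$
*The bound $\Omega(n^2/\varepsilon^2)$ holds even if the only states that must be accepted are the images of one known Gaussian state under products of controlled-$Z$ gates.*

*Proof.* Theorem 1 gives the upper bound. The lower bound has three steps.

1. We construct states carrying $\Theta(n^2)$ signs, which are Gaussian in some encoding whenever the signs form a cut.
2. We show that $\Omega(n^2/\varepsilon^2)$ copies are needed to tell a random cut from uniformly random signs.
3. We show that uniformly random signs give a state far from Gaussian in every encoding.

*Step 1.* Fix $\Delta=400$. We need a graph with many edges and no short cycles, of the kind constructed by Erdős and Sachs [20]. The three lemmas used in this proof are proved in Appendix A.

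**Lemma 2.** *For every large even $m$, there is a bipartite graph $\Gamma$ on $m$ vertices with equal sides, maximum degree at most $\Delta$ and $M\ge100m$ edges, all of whose cycles have length greater than $\log_\Delta(m/4)$.*

We use one qubit for each vertex of $\Gamma$, followed by $r$ *probe* qubits. Here $m=2\lfloor n/4\rfloor$ and $r=n-m$; in Section 4 we reuse the construction with $r=2$. Put
$$p=16\varepsilon^2,\qquad u=p/M,\qquad D=rM.$$
On the vertex qubits, take the Gaussian state
$$|\phi\rangle=\sum_S\phi_S|S\rangle=\mathcal N^{-1/2}\exp\Big(\sqrt u\sum_{ij\in E,\ i<j}a_i^\dagger a_j^\dagger\Big)|\varnothing\rangle .$$
On the probes, take $|W\rangle=r^{-1/2}\sum_f|f\rangle$, where $|f\rangle$ has a single one, at probe $f$. The product $|\phi\rangle|W\rangle$ is Gaussian by (G1), since it is obtained by applying $r^{-1/2}\sum_f(a_f+a_f^\dagger)$ to $|\phi\rangle|\varnothing\rangle$.

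If $\phi_S\ne0$, then $\Gamma$ contains a perfect matching of $S$. Choose one and call it $x(S)$. For $b=(b_1,\dots,b_r)\in(\mathbb F_2^E)^r$, define
$$|\psi_b\rangle=\frac1{\sqrt r}\sum_{S,f}(-1)^{b_f\cdot x(S)}\phi_S\,|S\rangle|f\rangle. \tag{1}$$
This is the setting of Lemma 1 for $r$ disjoint copies of $\Gamma$: the basis vector $|S\rangle|f\rangle$ marks the edges $x(S)$ in copy $f$.

Suppose that $b_f=\partial A_f$ for every $f$. Since $x(S)$ covers each vertex of $S$ exactly once, $b_f\cdot x(S)\equiv|A_f\cap S|\pmod2$. Hence
$$|\psi_b\rangle=\prod_f\prod_{v\in A_f}\mathrm{CZ}_{vf}\;|\phi\rangle|W\rangle, \tag{2}$$
and the tester must accept this state.

*Step 2.* Each copy of the state marks a given edge with probability of order $u/r$. Even after a small constant times $r/u$ copies, the marked edges are too sparse to cover half of a long cycle.

**Lemma 3.** *Let $2\le r\le2m$, $\kappa=\Delta^{-12}$ and $k=\lfloor\kappa D/p\rfloor$. For the states (1), a bad outcome has probability $o(1)$ as $m\to\infty$.*

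By Lemma 1, the average $k$-copy states for a random cut and for a uniformly random $b$ are at trace distance $o(1)$. Since $D\ge25n^2-100n$, we have $k=\Omega(n^2/\varepsilon^2)$.

*Step 3.* Let $|o\rangle=|\varnothing\rangle|W\rangle$. By (G2), $|\langle o|\psi_b\rangle|^2=1/\mathcal N\ge1-p$, so
$$d(\psi_b,o)\le4\varepsilon\quad\text{for every }b. \tag{3}$$
All our states thus lie in one small ball, inside which each Gaussian manifold is nearly flat. For $g_0\in\mathcal G_\gamma$, let $T_\gamma(g_0)$ be the span of the vectors $\gamma_a\gamma_{a'}|g_0\rangle$, including those with $a=a'$.

**Lemma 4.** *The space $T_\gamma(g_0)$ has dimension $1+\binom n2$. If $\varepsilon\le1/100$, $d(\psi,\mathcal G_\gamma)\le\varepsilon$ and $d(\psi,g_0)\le9\varepsilon$, then $|\psi\rangle$ is within Euclidean distance $2.02\varepsilon$ of $T_\gamma(g_0)$.*

Let $K$ project onto the span of the $D$ vectors $|e\rangle|f\rangle$, where $e$ is an edge, regarded as a set of two vertices. Then
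$$K|\psi_b\rangle=\sqrt{p/\mathcal N}\;\frac{s_b}{\sqrt D},$$
where $s_b\in\{\pm1\}^D$ is the vector of signs $(-1)^{b_f(e)}$. Also $\sqrt{p/\mathcal N}\ge3.99\varepsilon$. So whenever Lemma 4 applies to $\psi_b$,
$$\operatorname{dist}\big(s_b,\;KT_\gamma(g_0)\big)^2\le\Big(\frac{2.02}{3.99}\Big)^2D<\frac D3. \tag{4}$$

Fix $\gamma$. We bound the probability that $d(\psi_b,\mathcal G_\gamma)\le\varepsilon$ for uniformly random $b$. If this happens for any $b$, choose one $g_0\in\mathcal G_\gamma$ within $\varepsilon$ of one such state. By (3), this $g_0$ is within $9\varepsilon$ of *every* $\psi_b$. Thus (4) holds, with a single subspace, for every $b$ in the event.

Let $Q$ project onto the real span of the real and imaginary parts of vectors in $KT_\gamma(g_0)$. Its rank is at most $2+2\binom n2\le n^2$, and (4) implies $\|Qs_b\|^2>2D/3$. For a standard normal vector $\xi\in\mathbb R^D$, the inequality $\cosh t\le e^{t^2/2}$ gives
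$$\mathbb E_b\,e^{\|Qs_b\|^2/4}=\mathbb E_\xi\mathbb E_b\,e^{\langle Q\xi,s_b\rangle/\sqrt2}\le\mathbb E_\xi\,e^{\|Q\xi\|^2/4}\le2^{n^2/2}.$$
Markov's inequality and a union bound over encodings now yield
$$\Pr_b\big[d(\psi_b,\mathcal G_\gamma)\le\varepsilon\text{ for some }\gamma\big]\le2^{4n^2+2n}\,2^{n^2/2}\,e^{-D/6}=o(1),$$
because $25/6>4.5\ln2$.

A tester therefore accepts a random cut with probability at least $2/3$, and a uniformly random $b$ with probability at most $1/3+o(1)$. By Step 2, it needs more than $k$ copies.

Finally, fix a $\psi_b$ that must be rejected. By (3), it is within $4\varepsilon$ of the Gaussian state $o$. Distinguishing these two states from $N$ copies, with both errors at most $\delta$, requires $(1-16\varepsilon^2)^N\le1-(1-2\delta)^2$. Hence $N=\Omega(\varepsilon^{-2}\log(1/\delta))$ as well. ∎

The same argument applies when less is unknown. Let $\mathcal E_\ell$ consist of the encodings whose Clifford unitary acts only on the first $\ell$ qubits. Pad the $\ell$-qubit construction with zeros. By (G3), accepted states remain accepted and far states remain far. So for large $\ell\le n$ and $\varepsilon\le1/100$,
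$$N(\mathcal E_\ell,\varepsilon,1/3)=\Theta(\ell^2/\varepsilon^2)=\Theta(\varepsilon^{-2}\log|\mathcal E_\ell|).$$
Theorem 1 is thus tight, up to constants, at every scale of $\log|\mathcal E|$.

## 4. Unknown Jordan–Wigner orderings

We now let $\mathcal E_{\rm ord}$ consist of the Jordan–Wigner encodings obtained by running the string through the qubits in any of the $n!$ orders. Write $\mathcal G_\pi$ for the Gaussian states of the order $\pi$.

**Theorem 3.** *For all sufficiently large $n$ and all $0<\varepsilon\le1/100$,*
$$\Omega\Big(\frac n{\varepsilon^2\log n}\Big)\le N(\mathcal E_{\rm ord},\varepsilon,1/3)\le O\Big(\frac{n\log n}{\varepsilon^2}\Big).$$
*If also $\varepsilon\le n^{-1/2}$, the lower bound improves to $\Omega(n/\varepsilon^2)$.*

*Proof.* Theorem 1 again gives the upper bound. In the lower bounds, unused qubits are set to zero, which is harmless by (G3). Steps 1–3 prove the first bound, and Step 4 proves the improvement.

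*Step 1: from orderings to graphs.* Group the qubits into consecutive pairs, called *chords*. Two chords *cross* in an order $\pi$ if their qubits alternate in that order. Let $H_\pi$ be the graph on the chords that records these crossings. Graphs of this form are called circle graphs.

For $0<p\le1/2$ and any graph $G$ on the chords, define $|G\rangle$ as follows. Start from
$$\bigotimes_{\rm chords}\big(\sqrt{1-p}\,|00\rangle+\sqrt p\,|11\rangle\big),$$
and multiply each basis vector by $-1$ for every edge of $G$ whose two chords are both occupied. The empty graph gives a Gaussian state of the standard order, by (G2). Write $\oplus$ for the symmetric difference of edge sets.

**Lemma 5.** *For every $G$ and $\pi$, we have $d(|G\rangle,\mathcal G_\pi)=d(|G\oplus H_\pi\rangle,\mathcal G)$. In particular, $|H_\pi\rangle\in\mathcal G_\pi$.*

To bound this distance from below, we use the Bell test itself.

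**Lemma 6.** *If a graph $J$ contains $B$ vertex-disjoint edges, then $d(|J\rangle,\mathcal G)^2\ge(1-e^{-4Bp^2})/16$.*

Both lemmas are proved in Appendix A. Lemma 6 places no condition on the other edges of $J$. This lets us handle orders that interleave different parts of the construction.

*Step 2: a long parity check.* Let $L=4\lceil\log_2n\rceil$. A *block* has $2L+1$ chords: one *spine*, $L$ *rails* numbered $1,\dots,L$, and $L$ *links* $h_1,\dots,h_L$, indexed cyclically. Set
$$R_i=\{i,i+1\}\quad(i<L),\qquad R_L=\{2,\dots,L-1\}.$$
Cyclically consecutive sets $R_i$ intersect, and neither contains the other. For $b\in\mathbb F_2^L$, the graph $G_b$ has exactly the following edges:

- the spine is adjacent to every rail;
- $h_i$ is adjacent to the rails in $R_i$;
- $h_i$ is adjacent to $h_{i+1}$ if and only if $b_i=0$.

We claim that $G_b$ is a circle graph if and only if $b$ has even weight.

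Suppose that an order realises $G_b$, and place the qubits around a circle in that order. The spine divides the circle into two arcs. Each rail has one end on each arc. Each link has both ends on one arc, and crosses exactly the rails that end between them.

Links on different arcs do not cross. Consecutive links on the same arc span intervals that intersect without being nested, so they do cross. Thus $b_i=1$ exactly when $h_i$ and $h_{i+1}$ lie on different arcs. This happens an even number of times around the cycle.

Conversely, if $b$ has even weight, assign the links to the two arcs according to this rule. Parametrise both arcs by $(0,L+1)$, starting from the same end of the spine. Put the ends of rail $j$ at coordinate $j$ on each arc. Put the ends of $h_i$ at $i-\frac13$ and $i+\frac43$ for $i<L$, and those of $h_L$ at $\frac32$ and $L-\frac12$. Each $h_i$ then spans exactly the rails in $R_i$, and non-consecutive links span disjoint or nested intervals. The crossing graph is $G_b$, which proves the claim.

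*Step 3: many blocks.* Take $B=\lfloor n/(4L+2)\rfloor$ blocks, and choose $p$ with $Bp^2=8\varepsilon^2$. Let $G$ be a disjoint union of graphs $G_b$, one on each block.

If every $b$ has even weight, we can concatenate the orders from Step 2. By Lemma 5, $|G\rangle$ must then be accepted.

If every $b$ has odd weight, then for every order $\pi$ the graph $G\oplus H_\pi$ has an edge inside each block. Otherwise the order induced on that block would realise $G_b$. Lemmas 5 and 6 give
$$d(|G\rangle,\mathcal G_\pi)^2\ge\frac{1-e^{-32\varepsilon^2}}{16}\ge\varepsilon^2,$$
so $|G\rangle$ must be rejected.

Apply Lemma 1 to the disjoint union of the $B$ cycles $h_1h_2\cdots h_L$. A basis vector marks the edge $h_ih_{i+1}$ if both links are occupied. The cuts of a cycle are exactly its even-weight edge sets, so the two cases above are two cosets of the space of cuts.

Let $k=\lfloor1/(64p^2)\rfloor$. Each edge is marked with probability at most $kp^2\le1/64$, and vertex-disjoint edges are marked independently. If half the edges of a cycle are marked, then one of its two perfect matchings has at least $L/4$ marked edges. Therefore
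$$\beta\le B\cdot2\cdot2^{L/2}\cdot64^{-L/4}=2B\cdot2^{-L}=o(1).$$
A tester needs more than $k=\lfloor B/(512\varepsilon^2)\rfloor$ copies, which is $\Omega(n/(\varepsilon^2\log n))$.

*Step 4: high precision.* Let $\varepsilon\le n^{-1/2}$. We return to the states (1) and their parameters, now with $r=2$ and $m=2\lfloor n/2\rfloor-2$. Lemmas 1 and 3 apply with $k=\lfloor2\kappa M/p\rfloor=\Omega(n/\varepsilon^2)$.

First we show that a cut gives a state close to an accepted one. After applying a product of $Z$ gates, which preserves every $\mathcal G_\pi$, we may assume $b=(0,\partial A)$. Order the qubits as follows: the first probe, the vertices in $A$, the second probe, and then the other vertices.

In this order, form the normalised exponential of $\sqrt u\sum a_i^\dagger a_j^\dagger$ on the vacuum, summing over edges with $i$ preceding $j$. Then apply $2^{-1/2}\sum_f(a_f+a_f^\dagger)$. This gives a Gaussian state $g$. The projections of $g$ and $\psi_b$ onto at most two vertex particles are proportional. By (G2), each state has weight at most $p^2$ outside that sector. Since $2M\le\Delta n$ and $p\le16/n$,
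$$d(g^{\otimes k},\psi_b^{\otimes k})\le2\sqrt{kp^2}\le2\sqrt{16\kappa\Delta}<0.01.$$

Next we show that a uniformly random $b$ is almost always far. The one-particle state $o$ is Gaussian in every order $\pi$, so we may use $g_0=o$ in (4). Let $A$ be the set of vertices lying between the two probes in $\pi$. The only quadratic monomials in creation and annihilation operators that contribute to $KT_\pi(o)$ are the $a_i^\dagger a_j^\dagger$ with $ij\in E$. Thus $KT_\pi(o)$ is spanned by the vectors
$$|e\rangle\big(|f_1\rangle+(-1)^{|e\cap A|}|f_2\rangle\big),\qquad e\in E,$$
where $f_1,f_2$ are the probes.

The squared distance of $s_b$ from this span is twice the Hamming weight of $b_1+b_2+\partial A$. Since $D=2M$, Eq. (4) requires that weight to be less than $M/3$. By Hoeffding's inequality, the probability that this holds for some $A$ is at most $2^me^{-M/18}=o(1)$.

A $k$-copy tester would accept a random cut with probability at least $2/3-0.01$, and a uniformly random $b$ with probability at most $1/3+o(1)$. This contradicts Lemmas 1 and 3. ∎

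The $n$-dependent lower bounds also apply to Slater determinants with $\Theta(n)$ particles, the second family treated in Ref. [4]. Apply $X$ to every qubit on one side of $\Gamma$, or to one qubit of each chord. This preserves every $\mathcal G_\gamma$ and gives the underlying Gaussian states a definite particle number. The accepted states become Slater determinants in a suitable encoding or order, and the rejected states stay far from Gaussian.

## 5. Discussion

The mode-independence established in Refs. [4–7] depends on knowing the encoding. Every manifold $\mathcal G_\gamma$ has a two-copy test with the same soundness constant, and all these tests commute. Their union can nevertheless cost the full factor $\log|\mathcal E|$ of a union bound. Bell sampling remains optimal up to a constant for arbitrary Pauli encodings, and up to a factor $O(\log^2n)$ for orderings.

Several questions remain. We have not closed the logarithmic gap in Theorem 3, and we have made no effort to optimise the constants or the threshold $\varepsilon\le1/100$. The tester of Theorem 1 searches through all encodings, so it would be useful to know whether its classical processing can be made efficient. One can also ask about an unknown single-qubit Clifford on each qubit. Theorem 1 gives $O(n/\varepsilon^2)$ copies in that case, and our lower bounds do not cover it.

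## Appendix A. Deferred proofs

**Proof of Lemma 2.** Put $\ell_0=\lfloor\log_\Delta(m/4)\rfloor$. Among bipartite graphs with $m/2$ vertices on each side, maximum degree at most $\Delta$ and no cycle of length at most $\ell_0$, take one with the most edges. If every left vertex has degree $\Delta$, we are done.

Otherwise, let $v$ be a left vertex of smaller degree. Every right vertex of degree less than $\Delta$ is within distance $\ell_0-1$ of $v$, or we could join it to $v$. There are at most $\Delta^{\ell_0}\le m/4$ such vertices. So at least $m/4$ right vertices have degree $\Delta$, and $M\ge\Delta m/4=100m$. ∎

**Proof of Lemma 3.** In one copy of the state, $f$ is uniform and $S$ is drawn independently with probability $|\phi_S|^2$. Every row of the matrix $z$ defining $\phi$ has norm at most $\sqrt{\Delta u}$. Hadamard's inequality gives
$$|\phi_S|^2\le|\det z_S|\le(\Delta u)^{|S|/2}=(\Delta u)^{|x(S)|}.$$
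The map $S\mapsto x(S)$ is injective, and $(1+\Delta u)^M\le e^{\Delta p}\le e^{0.64}<2$. So for every nonempty $Y\subseteq E$,
$$\Pr[Y\subseteq x(S)]\le(\Delta u)^{|Y|}(1+\Delta u)^M\le(2\Delta u)^{|Y|}. \tag{5}$$

Since $k/r=\Omega(m)$, a Chernoff bound shows that each probe occurs at most $2k/r$ times, except with probability at most $re^{-k/(3r)}=o(1)$. Condition on such a sequence of probes.

If all of $Y$ is marked in copy $f$ of $\Gamma$, then each edge of $Y$ can be assigned to a measured state that has probe $f$ and marks it. There are at most $(2k/r)^{|Y|}$ assignments. By (5) and independence, all of $Y$ is marked with probability at most
$$(4\Delta uk/r)^{|Y|}\le(4\Delta\kappa)^{|Y|}.$$

The graph $\Gamma$ has at most $m\Delta^\ell$ cycles of length $\ell$, and all its cycles have even length. Each has at most $2^\ell$ subsets of $\ell/2$ edges. Since $2\Delta\sqrt{4\Delta\kappa}\le\Delta^{-4}$, the conditional probability of a bad outcome is at most
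$$rm\sum_{\ell>\log_\Delta(m/4)}\Delta^{-4\ell}\le2rm\,(4/m)^4=o(1).\qquad∎$$

**Proof of Lemma 4.** By conjugation and (G1), we may take $\gamma=c$ and let $g_0$ be the vacuum. Then $T_\gamma(g_0)$ is spanned by the vacuum and the two-particle states, which gives its dimension.

Choose $g\in\mathcal G$ with $d(\psi,g)\le\varepsilon$, so that $d(g,g_0)\le10\varepsilon$. Write $g$ as in (G2), with parameter $p'$. Then $1-100\varepsilon^2\le1/(1+p')$, and hence
$$p'\le\frac{100\varepsilon^2}{1-100\varepsilon^2}\le1.02\varepsilon.$$
By (G2), $|g\rangle$ is within Euclidean distance $p'$ of $T_\gamma(g_0)$. The vector $|\psi\rangle$ is within Euclidean distance $\varepsilon$ of $\langle g|\psi\rangle|g\rangle$. Adding the two distances proves the claim. ∎

**Proof of Lemma 5.** Changing from the standard order to $\pi$ multiplies the Fock vector $|S\rangle$ by the sign of the permutation that reorders $S$. Thus $\mathcal G_\pi=U_\pi\mathcal G$, where $U_\pi=U_\pi^{-1}$ is the product of $\mathrm{CZ}_{ij}$ over all pairs inverted by $\pi$.

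For two distinct chords, the number of inverted pairs with one qubit in each is odd exactly when the chords cross. An inversion within a chord acts on $|G\rangle$ as a $Z$ gate on one of its qubits. So $U_\pi|G\rangle$ equals $|G\oplus H_\pi\rangle$ up to a Pauli string, and Pauli strings preserve $\mathcal G$. ∎

**Proof of Lemma 6.** Let $\mathrm{rej}$ be the probability that the Bell test for the standard order rejects $|J\rangle$. Its accepting subspace contains $|g\rangle^{\otimes2}$ for every $g\in\mathcal G$. With $d=d(|J\rangle,\mathcal G)$, it follows that
$$\mathrm{rej}\le1-(1-d^2)^2\le2d^2. \tag{6}$$

Write $\Lambda_c=\sum_e\Lambda_e$, where $\Lambda_e$ contains the four terms belonging to chord $e$. These operators commute. The parity of chord $e$ in the first copy fixes $|J\rangle^{\otimes2}$, anticommutes with $\Lambda_e$, and commutes with the other summands. The joint distribution of the $\Lambda_e$ is therefore unchanged by reversing any one sign.

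Pair each nonzero outcome with the one obtained by reversing its first nonzero entry. At most one outcome in each pair sums to zero, so
$$\mathrm{rej}\ge\tfrac12\Pr[\Lambda_e\ne0\text{ for some }e]. \tag{7}$$

Up to a string of $Z$ operators on earlier qubits, $\Lambda_e$ is the two-mode operator $2\sum_{j=1}^2(a_j\otimes a_j^\dagger+a_j^\dagger\otimes a_j)$. This operator annihilates the symmetric vectors in $\operatorname{span}\{|00\rangle,|11\rangle\}^{\otimes2}$. It sends $v\mapsto4w$ and $w\mapsto4v$, where
$$v=|00\rangle|11\rangle-|11\rangle|00\rangle,\qquad w=|10\rangle|01\rangle-|01\rangle|10\rangle.$$
Hence, on our states, $\Lambda_e\ne0$ exactly when swapping chord $e$ between the two copies gives $-1$. The event in (7) is thus rejection by the product test [2] on the chords.

These swaps commute with measuring the set $Y$ of chords on which the two copies differ. Each chord lies in $Y$ independently with probability $2p(1-p)$. Condition on $Y$. Swapping a chord outside $Y$ does nothing. Swapping $e\in Y$ preserves the magnitude of every amplitude, and changes its sign once for each $J$-neighbour of $e$ in $Y$. The probability in (7) therefore equals the probability that the induced graph $J[Y]$ has a vertex of odd degree.

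Generate $Y$ in two stages. First select each chord with probability $4p(1-p)\in[2p,1]$, and then keep each selected chord with probability $1/2$. With probability at least $1-e^{-4Bp^2}$, both ends $e,e'$ of one of the $B$ disjoint edges are selected. In that case $e$ is kept with probability $1/2$, and the independent choice for $e'$ makes its degree odd with probability $1/2$.

Thus $\mathrm{rej}\ge(1-e^{-4Bp^2})/8$, and (6) completes the proof. ∎
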